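\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Limits of the Conjugate Gradient Method in Fast Fourier Transform Based Homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Conjugate Gradient method solves the non-symmetric Moulinec--Suquet system if the reference medium is isotropic and the initial field is compatible~\cite{VZM11}. We determine how far these hypotheses can be relaxed, in exact arithmetic. For every heterogeneous medium in dimension $d\geq2$, on odd grids with at least eleven nodes per side, isotropy is necessary for convergence from all compatible fields. We also find the largest affine space of admissible initial vectors that contains these fields. Both results follow from a converse to the Hestenes--Stiefel theorem: the method converges from every initial vector only if the matrix is symmetric and definite. For every composite of two isotropic phases with the usual reference medium, the residuals tend to infinity from an open set of initial vectors.
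\end{abstract}

\section{Introduction}

The homogenization scheme of Moulinec and Suquet~\cite{MS94} computes the local fields of a composite directly from its digital image. It applies the Neumann series to a discrete Lippmann--Schwinger equation, whose matrix is non-symmetric and depends on a homogeneous reference medium. Zeman et al.~\cite{ZVNM10} conjectured from experiments that the unmodified Conjugate Gradient (CG) algorithm solves this equation. Vond\v{r}ejc, Zeman and Marek~\cite{VZM11} proved this under two hypotheses: the initial field is compatible, i.e. curl-free with the prescribed mean, and the reference medium is isotropic. The second was adopted there for simplicity. Both persist in the later treatment of this equation in~\cite[Section~5.3]{VZM14}, and the solvers for its projected form in~\cite{MVZ16} are likewise confined to compatible fields.

It is not evident that either hypothesis is needed. The eigenvalues of the matrix are always real and positive, and the matrix can be arbitrarily close to the identity. The theorem of Faber and Manteuffel~\cite{FM84} decides when a short recurrence yields optimal iterates, but a recurrence may converge without being optimal. For instance, CG with a wrong initial direction on a convex quadratic usually loses finite termination, yet converges linearly~\cite{Powell76}. With non-symmetric preconditioners, a severe slowdown has been observed numerically~\cite{BDK}. We are not aware of an earlier characterization of the matrices for which the standard recurrence converges from every initial vector.

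After fixing the setting in Section~\ref{sec:setting}, we give this characterization in Section~\ref{sec:main}. For \emph{every} non-symmetric matrix with a positive-definite symmetric part, some initial vector produces residuals that grow in proportion to the iteration number. We deduce the sharp form of the result of~\cite{VZM11} on odd grids with at least eleven nodes per side. We then give conditions under which divergence occurs on an open set of initial vectors, or everywhere outside a hyperplane. Section~\ref{sec:examples} exhibits divergence from the two customary initial vectors, and Section~\ref{sec:conclusions} collects the findings.

Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean scalar product and norm, written as $a\cdot b$ and $|a|$ in $\R^d$. A real matrix $A$, symmetric or not, is called \emph{positive} if $(Ax,x)>0$ for all $x\neq0$. The letters $c$ and $C$ denote positive constants independent of the iteration number~$m$. Arithmetic is exact.

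\section{Problem setting}\label{sec:setting}

Let the periodic cell $\prod_{\alpha=1}^d(-Y_\alpha,Y_\alpha)$, $d\geq2$, carry a regular grid of $|N|=N_1\cdots N_d$ nodes centered at the origin. All $N_\alpha\geq3$ are odd, as in~\cite{VZM14}, so that the frequency set
\[
\ZN=\{k\in\mathbb{Z}^d:|k_\alpha|<N_\alpha/2\}
\]
is symmetric. Put $\xi(k)=(k_\alpha/Y_\alpha)_{\alpha=1}^d$. The conductivity $L(x)$ at each node and the constant reference conductivity $L^0$ are symmetric positive-definite $d\times d$ matrices, acting on nodal fields by multiplication. The medium is \emph{heterogeneous} if $L(x)$ is not the same at all nodes.

For a constant field $e^0\neq0$, the system studied in~\cite{VZM11} is
\begin{equation}\label{eq:system}
Ae=e^0,\qquad A=I+B,\qquad B=\Gamma(L-L^0).
\end{equation}
Here $\Gamma$ multiplies the $k$-th discrete Fourier coefficient by $\xi\otimes\xi/(\xi\cdot L^0\xi)$, where $\xi=\xi(k)$, and annihilates the mean.

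Let $\cE$ be the space of real fields whose $k$-th Fourier coefficient is a multiple of $\xi(k)$ for all $k\in\ZN$. It consists of the gradients of trigonometric polynomials and has dimension $|N|-1$. The compatible fields form the affine space $e^0+\cE$. Denote by $P$ the orthogonal projection onto $\cE$ and set
\[
K=PL|_{\cE},\qquad M=PL^0|_{\cE}.
\]
Both operators are symmetric and positive, and $M$ is the Fourier multiplier with symbol $\nu(\xi)=\xi\cdot L^0\xi/|\xi|^2$. Since $\Gamma=M^{-1}P$,
\begin{equation}\label{eq:structure}
A|_{\cE}=M^{-1}K,\qquad \operatorname{range}(A-I)\subset\cE.
\end{equation}
Hence all eigenvalues of $A$ are positive, the solution is compatible, and every subspace containing $\cE$ is invariant under $A$.

If $L^0=\lambda I$, then $A=I-P+\lambda^{-1}PL$. For $x=v+w$ with $v\in\cE$ and $w\in\cE^\perp$, this gives
\[
(Ax,x)=\|w\|^2-\frac{(Lw,w)}{4\lambda}
+\frac1\lambda\bigl(L(v+\tfrac12w),v+\tfrac12w\bigr).
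\]
Thus $A$ is positive whenever
\begin{equation}\label{eq:lambda}
L^0=\lambda I,\qquad \lambda>\tfrac14\max_x\|L(x)\|.
\end{equation}
This covers the usual choice of $\lambda$, the mean of the smallest and the largest local conductivity.

\subsection{The Conjugate Gradient recurrence}

For a non-singular system $Ax=f$, the standard algorithm~\cite{HS52}, \cite[Algorithm~6.18]{Saad} starts from $p_0=r_0=f-Ax_0$ and computes
\begin{align*}
\alpha_m&=\frac{\|r_m\|^2}{(Ap_m,p_m)},&
x_{m+1}&=x_m+\alpha_mp_m,\\
r_{m+1}&=r_m-\alpha_mAp_m,&
p_{m+1}&=r_{m+1}+\frac{\|r_{m+1}\|^2}{\|r_m\|^2}\,p_m.
\end{align*}
It stops if $r_m=0$, and \emph{breaks down} if $r_m\neq0$ and $(Ap_m,p_m)=0$. We say that it \emph{converges} if it stops or $r_m\to0$, that it \emph{diverges} if $\|r_m\|\to\infty$, and that it \emph{diverges linearly} if $cm\leq\|r_m\|\leq Cm$ for all $m\geq1$.

The residuals depend only on $A$ and $r_0$. They scale with $r_0$ and stay in any invariant subspace containing $r_0$. For the system~\eqref{eq:system} we write $e_{(0)}$ in place of $x_0$.

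\section{Divergence of the Conjugate Gradient method}\label{sec:main}

The lemmas of this section concern an arbitrary positive matrix $A$. They use a classical normalization of the search direction, familiar from the analysis of the Fletcher--Reeves method, cf.~\cite{Zoutendijk}.

\begin{definition}
Set $u_{-1}=0$, $u_m=p_m/\|r_m\|^2$ and $s_m=\|u_{m-1}\|\,\|r_m\|$.
\end{definition}

In these variables the recurrence becomes
\begin{equation}\label{eq:ur}
u_m=u_{m-1}+\frac{r_m}{\|r_m\|^2},\qquad
r_{m+1}=r_m-\frac{Au_m}{(Au_m,u_m)}.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $A$ be positive. Then CG does not break down, and while $r_m\neq0$,
\begin{equation}\label{eq:basic}
(u_m,r_m)=1,\quad (u_m,r_{m+1})=0,\quad
\|u_m\|^2=\|u_0\|^2\prod_{j=1}^m(1+s_j^{-2}).
\end{equation}
If CG does not stop and $\sum_{m\geq1}s_m^{-2}<\infty$, it diverges. If $s_m\geq cm$ for all $m$, it diverges linearly.
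\end{lemma}

\begin{proof}
The first two identities follow from~\eqref{eq:ur} by induction; in particular $u_m\neq0$. They give $\|u_m\|^2=\|u_{m-1}\|^2+\|r_m\|^{-2}$, which is the third. If the series converges, $\|u_m\|$ is bounded, so $\|r_m\|\geq cs_m\to\infty$. Finally,
$\|r_{m+1}-r_m\|\leq C/\|u_m\|\leq C\|r_0\|$,
so the growth is at most linear.\qed
\end{proof}

We turn to a non-symmetric $A$ acting in a plane. Of the two rotations by a right angle, let $J$ be the one for which $A-A^T=-\sigma J$ with $\sigma>0$. Then
\begin{equation}\label{eq:sigma}
(AJu,u)-(Au,Ju)=\sigma\|u\|^2\qquad\text{for all }u.
\end{equation}

\begin{lemma}\label{lem:plane}
Let $A$ be a positive non-symmetric $2\times2$ matrix. If $(Ar_0,Jr_0)<0$, then CG diverges linearly, and $r_m$ is a positive multiple of $Ju_{m-1}$ for all $m\geq1$. Of any two non-zero orthogonal vectors, at least one satisfies this condition on~$r_0$.
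\end{lemma}

\begin{proof}
By~\eqref{eq:sigma}, the values of $(Ar,Jr)$ at $r=u$ and $r=Ju$ add up to $-\sigma\|u\|^2$. This proves the last assertion.

Put $t_m=(r_m,Ju_{m-1})$ and $a_m=(Au_m,u_m)/\|u_m\|^2$. Since $r_m\perp u_{m-1}$, we have $|t_m|=s_m$. By~\eqref{eq:ur}, $t_m=(r_m,Ju_m)$ if $r_m\neq0$, and so
\begin{equation}\label{eq:kick}
t_{m+1}=t_m-\frac{(Au_m,Ju_m)}{(Au_m,u_m)}.
\end{equation}
Fix $m\geq1$ with $t=t_m\neq0$ and write $u=u_{m-1}$. Then $r_m=tJu/\|u\|^2$ and $u_m=u+t^{-1}Ju$, whence
\[
\|u_m\|^2=(1+t^{-2})\|u\|^2,\qquad tu_m-Ju_m=t(1+t^{-2})u.
\]
Using~\eqref{eq:kick} at the indices $m$ and $m-1$, we obtain
\begin{align*}
a_mt_{m+1}&=\frac{(Au_m,tu_m-Ju_m)}{\|u_m\|^2}
=ta_{m-1}+\frac{(AJu,u)}{\|u\|^2},\\
a_{m-1}t_{m-1}&=ta_{m-1}+\frac{(Au,Ju)}{\|u\|^2}.
\end{align*}
Subtraction yields the key identity
\begin{equation}\label{eq:key}
a_mt_{m+1}=a_{m-1}t_{m-1}+\sigma.
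\end{equation}

Now $t_0=0$, and $t_1>0$ by hypothesis. Hence $t_m>0$ for all $m\geq1$. Multiplying~\eqref{eq:key} by $t_m$ and summing gives
\begin{equation}\label{eq:Q}
Q_m:=a_mt_mt_{m+1}=\sigma(t_1+\dots+t_m).
\end{equation}
Thus $Q_m$ increases, and
\[
Q_{m+1}-Q_{m-1}=\sigma(t_m+t_{m+1})
\geq2\sigma\sqrt{Q_m/\|A\|}\geq c\sqrt{Q_{m-1}}.
\]
As $Q_1>0$, the differences $\sqrt{Q_{m+1}}-\sqrt{Q_{m-1}}$ are bounded below by a positive constant. Therefore $\max(t_m,t_{m+1})\geq cm$. The increments in~\eqref{eq:kick} are bounded and all $t_m$ with $m\geq1$ are positive, so $t_m\geq cm$ with a smaller $c$. Lemma~\ref{lem:basic} applies.\qed
\end{proof}

To pass from an invariant plane to an open set, we must control perturbations transverse to the plane. In the setting of Lemma~\ref{lem:plane}, let $q(\varphi)$ run through the unit circle with $q'=Jq$, and put $a=(Aq,q)$. From~\eqref{eq:sigma} and $Aq=aq+(Aq,Jq)Jq$ we get
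\begin{equation}\label{eq:circle}
g:=-\frac{(Aq,Jq)}{a}=\frac{\sigma-a'}{2a},\qquad
q''+gq'+\frac{Aq}{a}=0.
\end{equation}
The functions $a$ and $g$ are $\pi$-periodic, and the mean $\bar g$ of $g$ is positive. The perturbations will obey the following damped form of Ince's equation, cf.~\cite{MW66}.

\begin{lemma}\label{lem:floquet}
Let $A$ be a positive non-symmetric $2\times2$ matrix, and let $\mu>0$ satisfy $\det(A-\mu I)>0$. Then the equation
\begin{equation}\label{eq:ince}
ay''+\tfrac12(\sigma-a')y'+\mu y=0
\end{equation}
is exponentially stable as $\varphi\to+\infty$.
\end{lemma}

\begin{proof}
The monodromy matrix over $[0,\pi]$ is real and has determinant $e^{-\pi\bar g}<1$. Suppose that its spectral radius equals one. Then it has an eigenvalue $\pm1$, so~\eqref{eq:ince} has a real $2\pi$-periodic solution $y\neq0$. Multiply~\eqref{eq:ince} by $y'''+y'$ and integrate by parts over $[0,2\pi]$. The term with $\mu$ drops out, leaving
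\[
-\frac14\int(a'''+4a')\,y'^2+\frac\sigma2\int(y'^2-y''^2)=0.
\]
Since $a$ is a combination of $1$, $\cos2\varphi$ and $\sin2\varphi$, we have $a'''+4a'=0$. Parseval's identity now shows that $y$ contains only the frequencies $0$ and $\pm1$, that is, $y=y_0+(b,q)$ with a number $y_0$ and a vector $b$. By~\eqref{eq:circle}, equation~\eqref{eq:ince} becomes
\[
\mu y_0+\bigl(b,(\mu I-A)q\bigr)=0\qquad\text{for all unit }q.
\]
This forces $y_0=0$ and $b=0$, a contradiction.

So the spectral radius differs from one for every matrix satisfying the hypotheses. Write $A=S-\frac\sigma2J$ with $S$ symmetric; then $\det(A-\mu I)=\det(S-\mu I)+\sigma^2/4$. We may first increase $\sigma$ to a large value and then move $S$ along a segment to $I$, without violating the hypotheses. The final equation $y''+\frac\sigma2y'+\mu y=0$ is exponentially stable. By continuity, the spectral radius is below one along the whole path.\qed
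\end{proof}

\begin{lemma}\label{lem:open}
Let $A$ be positive and diagonalizable over $\R$. Suppose that the eigenspaces of two eigenvalues $\mu_1<\mu_2$ are not orthogonal, and that no eigenvalue lies in $(\mu_1,\mu_2)$. Then CG diverges linearly for all $r_0$ in a non-empty open cone.
\end{lemma}

\begin{proof}
Let $V$ be spanned by non-orthogonal eigenvectors for $\mu_1$ and $\mu_2$. Then $A|_V$ is non-symmetric. Choose $r^*\in V$ with $(Ar^*,Jr^*)<0$; it is not an eigenvector. In Steps 1--3 we assume that $\mu_1$ and $\mu_2$ are simple, and prove linear divergence for all pairs $(\tilde A,r_0)$ near $(A,r^*)$.

\emph{Step 1: the recurrence for large $s$.}
Describe the state by
\[
q=u_m/\|u_m\|,\qquad w=r_{m+1}/\|r_{m+1}\|,\qquad s=s_{m+1},\qquad h=1/s.
\]
The pair $(q,w)$ lies on the compact manifold of orthonormal pairs. By~\eqref{eq:ur}, the next state is given by
\[
q^+=\frac{q+hw}{\sqrt{1+h^2}},\qquad
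s^+w^+=s\Bigl(\sqrt{1+h^2}\,w-h\frac{\tilde Aq^+}{(\tilde Aq^+,q^+)}\Bigr).
\]
For small $h$ and small $\varepsilon=\|\tilde A-A\|$, Taylor expansion gives, uniformly in $(q,w)$,
\begin{equation}\label{eq:euler}
\begin{split}
(q^+,w^+)&=(q,w)+hF(q,w)+O\bigl(h(h+\varepsilon)\bigr),\\
s^+&=s+g(q,w)+O(h+\varepsilon),
\end{split}
\end{equation}
where
\[
g(q,w)=-\frac{(Aq,w)}{(Aq,q)},\qquad
F(q,w)=\Bigl(w,\,-gw-\frac{Aq}{(Aq,q)}\Bigr).
\]

\emph{Step 2: an attracting cycle.}
By~\eqref{eq:circle}, the pairs $(q,Jq)$ with unit $q\in V$ form a periodic orbit of the vector field $F$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Near the orbit we use as coordinates $z=(\Pi q,\Pi w)$ and the polar angle $\varphi$ of $q-\Pi q$. Since $\Pi A=\Pi A\Pi$, the flow of $F$ satisfies
\[
\dot\varphi=1+O(\|z\|),\qquad \dot z=G(\varphi)z+O(\|z\|^2),
\]
where $z'=G(\varphi)z$ is the first-order form of $y''+gy'+\Pi Ay/a=0$ in $V^\perp$.

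The operator $\Pi A$ on $V^\perp$ is diagonalizable, with the remaining eigenvalues of $A$. These are positive and lie outside $[\mu_1,\mu_2]$. The linear system thus splits into equations covered by Lemma~\ref{lem:floquet}, and its propagator $T(\tau,\varphi)$ decays exponentially. Define
\[
\Phi(\varphi,z)=\int_\varphi^\infty\|T(\tau,\varphi)z\|^2\,d\tau,\qquad
\Psi(\varphi)=\exp\int_0^\varphi\bigl(\bar g-g(\tau)\bigr)\,d\tau.
\]
Both functions are smooth and periodic in $\varphi$, and $\Phi$ is a positive-definite quadratic form in $z$. Along the flow,
\[
\dot\Phi=-\|z\|^2+O(\|z\|^3),\qquad
\dot\Psi+g(q,w)\Psi=\bigl(\bar g+O(\|z\|)\bigr)\Psi.
\]
Hence there are $\gamma,\delta>0$ such that $\dot\Phi\leq-\gamma\Phi$ and $\dot\Psi+g\Psi\geq2\gamma$ on $\{\Phi\leq2\delta\}$.

\emph{Step 3: trapping.}
If $\Phi<\delta$ and $h,\varepsilon$ are small, \eqref{eq:euler} implies
\[
\Phi^+\leq(1-\gamma h)\Phi+Ch(h+\varepsilon),\qquad
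s^+\Psi^+\geq s\Psi+2\gamma-C(h+\varepsilon).
\]
Take $R$ so large and $\varepsilon$ so small that, whenever $s\Psi>R$, these estimates apply, $\gamma h<1$, and $C(h+\varepsilon)\leq\gamma\min(\delta,1)$. The open region $\{\Phi<\delta,\ s\Psi>R\}$ is then mapped into itself, and within it $s\Psi$ gains at least $\gamma$ per step. By Lemma~\ref{lem:basic}, every run that enters this region diverges linearly.

By Lemma~\ref{lem:plane}, the run of $(A,r^*)$ lies on the periodic orbit and has $s\to\infty$, so it enters the region. By continuity of finitely many steps, so do the runs of all nearby pairs.

\emph{Step 4: multiple eigenvalues.}
In general, let $v_i(r)$ be the spectral component of $r$ belonging to $\mu_i$, and let $X'$ be the sum of the other eigenspaces. For $r$ near $r^*$, both $v_i(r)$ are non-zero. The invariant subspace
\[
X(r)=\operatorname{span}\{v_1(r),v_2(r)\}+X'
\]
contains $r$, and $\mu_1,\mu_2$ are simple on it. Gram--Schmidt orthogonalization gives an orthonormal basis of $X(r)$ that depends continuously on $r$. In these bases, $(A|_{X(r)},r)$ tends to $(A|_{X(r^*)},r^*)$ as $r\to r^*$, so Steps 1--3 apply. Scaling a neighborhood of $r^*$ gives the cone.\qed
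\end{proof}

A Jordan block has a stronger effect. The quantity $D_m$ in the next proof is the Wronskian that appears in the confluent Christoffel--Darboux formula.

\begin{lemma}\label{lem:jordan}
Let $A$ be positive, with $A^Tz=z$ and $A^Tv=v+z$. Then CG diverges whenever $(z,r_0)\neq0$.
\end{lemma}

\begin{proof}
Within this proof write
\[
x_m=(z,r_m),\quad y_m=(v,r_m),\quad X_m=(z,u_m),\quad Y_m=(v,u_m),
\]
and put $\tau_m=1/(Au_m,u_m)$ and $D_m=Y_{m-1}x_m-X_{m-1}y_m$. While $r_m\neq0$, \eqref{eq:ur} gives
\[
x_{m+1}=x_m-\tau_mX_m,\qquad y_{m+1}=y_m-\tau_m(Y_m+X_m),
\]
as well as $D_m=Y_mx_m-X_my_m$. Hence $D_{m+1}=D_m+\tau_mX_m^2$. Since $D_0=0$ and $X_0\neq0$, we have $D_m>0$ for $m\geq1$, so CG never stops.

Let $\Delta_m=x_m^2/\|r_m\|^2+\tau_mX_m^2$ and $U_m=\Delta_0+\dots+\Delta_m>0$. We have $X_0x_0=x_0^2/\|r_0\|^2$ and
\[
X_mx_m-X_{m-1}x_{m-1}=x_m^2/\|r_m\|^2-\tau_{m-1}X_{m-1}^2.
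\]
Summation yields
\[
U_m=X_mx_m+2(Y_mx_m-X_my_m)+\tau_mX_m^2.
\]
In each term, bound one factor by $|x_m|\leq\|r_m\|\sqrt{\Delta_m}$ or $|X_m|\leq C\|u_m\|\sqrt{\Delta_m}$, and the other by the Cauchy--Schwarz inequality. Since $\tau_m\leq C\|u_m\|^{-2}$ and $\|u_m\|^2\|r_m\|^2=1+s_m^2$, we find $U_m^2\leq C(1+s_m^2)\Delta_m$. Consequently,
\[
\sum_{m\geq1}\frac1{1+s_m^2}
\leq C\sum_{m\geq1}\frac{U_m-U_{m-1}}{U_mU_{m-1}}\leq\frac{C}{U_0}.
\]
Thus $\sum_{m\geq1}s_m^{-2}<\infty$, and Lemma~\ref{lem:basic} applies.\qed
\end{proof}

We can now prove the main results, beginning with the one for general matrices.

\begin{proposition}\label{prop:converse}
Let $A$ be real and non-singular. CG converges from every initial vector if and only if $A$ is symmetric and positive- or negative-definite. If $A$ is positive and non-symmetric, CG diverges linearly from some initial vector.
\end{proposition}

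\begin{proof}
Replacing $(A,f)$ by $(-A,-f)$ does not change the iterates, so sufficiency is the theorem of~\cite{HS52}. If $(Ar,r)=0$ for some $r\neq0$, the choice $r_0=r$ causes a breakdown. Otherwise $A$ or $-A$ is positive, and it remains to prove the second assertion.

A non-symmetric $A$ has an invariant plane on which it is non-symmetric. If there is a non-real eigenvalue, take the real and imaginary parts of an eigenvector. If there is a defective real eigenvalue, take a Jordan chain of length two. In the remaining case $A$ is diagonalizable over $\R$, and its eigenspaces are not mutually orthogonal; take two non-orthogonal eigenvectors with different eigenvalues. Now apply Lemma~\ref{lem:plane} in this plane.\qed
\end{proof}

\begin{proposition}\label{prop:sharp}
Let the medium be heterogeneous, and let all $N_\alpha\geq11$ be odd. Put $\cZ=(\cE+L\cE)^\perp$, and let $\cW$ be any subspace containing $\cE$. Then CG for~\eqref{eq:system} converges from every $e_{(0)}\in e^0+\cW$ if and only if
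\begin{equation}\label{eq:criterion}
L^0=\lambda I\ \text{ for some }\lambda>0
\qquad\text{and}\qquad \cW\subset\cE\oplus\cZ.
\end{equation}
If~\eqref{eq:criterion} fails, some $e_{(0)}\in e^0+\cW$ leads to linear divergence when $A|_{\cW}$ is positive, and to a breakdown otherwise. The space $\cE\oplus\cZ$ is strictly larger than $\cE$, but it is not the whole space.
\end{proposition}

\begin{proof}
By~\eqref{eq:structure}, $\cW$ is invariant, and $r_0$ ranges over $\cW$ as $e_{(0)}$ ranges over $e^0+\cW$. The eigenvalues of $A|_{\cW}$ are positive. Hence, if $A|_{\cW}$ is not positive, its quadratic form has a non-trivial zero, which gives a breakdown. In view of Proposition~\ref{prop:converse}, we have to show that $A|_{\cW}$ is symmetric exactly when~\eqref{eq:criterion} holds.

Suppose that $A|_{\cW}$ is symmetric. Then so is $M^{-1}K$, which means $MK=KM$. By heterogeneity, the discrete Fourier coefficient $\hat L$ of $L$ at some non-zero frequency $n\in\ZN$ does not vanish. It is a complex symmetric matrix. Put $\zeta=\xi(n)$ and define the polynomials
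\begin{align*}
f_1(\xi)&=(\xi+\zeta)\cdot\hat L\xi,\\
f_2(\xi)&=|\xi|^2\,(\xi+\zeta)\cdot L^0(\xi+\zeta)-|\xi+\zeta|^2\,\xi\cdot L^0\xi.
\end{align*}
Their degrees are at most two and three, because the quartic terms of $f_2$ cancel.

If $k$ and $k+n$ are non-zero elements of $\ZN$, the entry of $MK-KM$ between the corresponding Fourier modes of $\cE$ is a non-zero multiple of
\[
\bigl(\nu(\xi+\zeta)-\nu(\xi)\bigr)f_1(\xi),\qquad \xi=\xi(k).
\]
Also $f_2(0)=f_2(-\zeta)=0$. Therefore $f_1f_2$ vanishes at $\xi(k)$ for all $k\in\ZN\cap(\ZN-n)$. This box has $N_\alpha-|n_\alpha|\geq6$ points along each side, and $\deg f_1f_2\leq5$. Hence $f_1f_2$ is the zero polynomial.

The quadratic part $\xi\cdot\hat L\xi$ of $f_1$ is non-zero, so $f_2=0$. Thus $\nu(t\xi+\zeta)=\nu(\xi)$ for all $t\neq0$ and all $\xi$ not parallel to $\zeta$. Letting $t\to0$ shows that $\nu$ is constant, i.e. $L^0=\lambda I$.

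Now let $L^0=\lambda I$. With respect to $\cW=\cE\oplus(\cW\cap\cE^\perp)$,
\[
A|_{\cW}=\begin{pmatrix}K/\lambda&\ PL/\lambda\\0&I\end{pmatrix}.
\]
This is symmetric if and only if $PL$ vanishes on $\cW\cap\cE^\perp$, that is, if and only if $\cW\cap\cE^\perp\subset\cZ$. The criterion follows.

Finally, $\dim\cZ\geq d|N|-2(|N|-1)>0$. If $\cE\oplus\cZ$ were the whole space, we would have $L\cE\subset\cE$. The exterior product $(\xi+\zeta)\wedge\hat L\xi$ would then vanish on the same box, and so identically. Its quadratic part forces $\hat L$ to be a multiple of $I$. As $d\geq2$, its linear part then forces $\hat L=0$, a contradiction.\qed
\end{proof}

The divergent initial vectors found in this proof lie in a plane. The last result gives much larger sets.

\begin{proposition}\label{prop:large}
Let the reference medium satisfy~\eqref{eq:lambda}.
\begin{enumerate}
\item[(i)] Suppose that some $v\in\cE$ satisfies $Kv=\lambda v$ and $Lv\neq\lambda v$. Then CG diverges from every $e_{(0)}$ outside the hyperplane $(Lv-\lambda v,\,e_{(0)}-e^0)=0$.
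\item[(ii)] Let the medium be heterogeneous with two isotropic phases $\ell_1I$ and $\ell_2I$, arranged arbitrarily, and let $\ell_1<\lambda<\ell_2$. Then CG diverges from all $e_{(0)}$ in a non-empty open cone whose vertex is the solution.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $z=\lambda^{-1}(Lv-\lambda v)$, so that $Pz=0$. Since $A^T=I+\lambda^{-1}(L-\lambda I)P$, we have $A^Tz=z$ and $A^Tv=v+z$. Moreover $(z,r_0)=(z,e^0-e_{(0)})$, and Lemma~\ref{lem:jordan} applies.

(ii) Let $\chi$ be the indicator function of the second phase. We claim that $K$ has an eigenvalue in $(\ell_1,\ell_2)$. Otherwise $P\chi P$ would be a projection, and
\[
\bigl((I-P)\chi P\bigr)^T(I-P)\chi P=P\chi P-(P\chi P)^2=0.
\]
Then $\chi$ would commute with $P$, so $P\chi b=0$ for every constant field $b$. All Fourier coefficients of $\chi$ at non-zero frequencies would vanish, contrary to heterogeneity.

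Among the eigenvalues of $K$ in $(\ell_1,\ell_2)$, let $\mu$ be closest to $\lambda$, and let $v$ be an eigenvector. Note that $Lv\neq\mu v$. If $\mu=\lambda$, use (i), whose hyperplane contains the solution.

If $\mu\neq\lambda$, then $K-\lambda I$ is invertible. Hence $A$ is diagonalizable, and its eigenspace for the eigenvalue $1$ is $((L-\lambda I)\cE)^\perp$. Were $v$ orthogonal to this eigenspace, we would have $v=(L-\lambda I)v'$ with $v'\in\cE$. Applying $P$ gives $v'=v/(\mu-\lambda)$, whence $Lv=\mu v$, which is false. No eigenvalue of $A$ lies strictly between $\mu/\lambda$ and $1$, so Lemma~\ref{lem:open} applies.\qed
\end{proof}

\begin{remark}
Symmetry can force case (i) at the usual value of $\lambda$. Let $L=(\lambda+\delta(x))I$, where $|\delta|<\lambda$, and $\delta$ is odd in $x_1$ and non-zero at all nodes with $x_1\neq0$. This includes two phases exchanged by a mirror, with the mean conductivity assigned to the nodes on the mirror.

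Let $\cE_+\subset\cE$ consist of the gradients of potentials even in $x_1$. Then $(\delta v,v')=0$ for $v,v'\in\cE_+$, so $P\delta$ maps $\cE_+$ into its orthogonal complement in $\cE$. The dimension of that complement is smaller than $\dim\cE_+$ by $N_2\cdots N_d-1$. Hence $Kv=\lambda v$ for some $v\neq0$. If $\delta v=0$, then $v$ is supported in $\{x_1=0\}$, so its Fourier coefficients do not depend on $k_1$. Being multiples of $\xi(k)$, they all vanish, which is impossible. For these media, therefore, CG diverges from almost every initial vector.
\end{remark}

\section{Examples}\label{sec:examples}

We now show that the customary initial vectors $e^0$ and $0$ can be among the divergent ones. Both examples are computed exactly and hold on arbitrarily fine grids. In both, the original Neumann series converges.

\paragraph{An anisotropic reference medium, with $e_{(0)}=e^0$.}
Let $d\geq3$. Take any $e^0\neq0$ and any $L^0$ that is not a multiple of $I$. Since the directions of the vectors $\xi(k)$, $k\in\mathbb{Z}^d$, are dense, we can choose $\xi_i=\xi(k^i)$, $i=1,2$, such that $\nu_1:=\nu(\xi_1)>\nu_2:=\nu(\xi_2)$ and the vectors $\xi_0:=e^0,\xi_1,\xi_2$ are linearly independent. Choose $b_0,b_1,b_2$ with $b_i\cdot\xi_j=\delta_{ij}$, and put $\theta_i=\pi\xi_i\cdot x$. Consider the smooth medium $L=L^0+\eta H$, where
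\begin{align*}
H={}&\sin\theta_1\sin\theta_2\,(b_1\otimes b_1+b_2\otimes b_2)
+2\cos\theta_1\cos\theta_2\,(b_1\otimes b_2+b_2\otimes b_1)\\
&+\cos\theta_1\,(b_0\otimes b_1+b_1\otimes b_0).
\end{align*}
Let $\eta>0$ be such that $\eta\max_x\|H(x)\|$ is below the smallest eigenvalue of $L^0$. Then $L$ is positive-definite and $\|B\|<1$, so $A$ is positive. Take any odd grid whose frequency set contains $j_1k^1+j_2k^2$ for all $|j_i|\leq2$. No aliasing then occurs below.

For $v_i=\xi_i\cos\theta_i\in\cE$, differentiation gives
\[
\nabla\cdot(Hv_1)=\pi\sin\theta_2\,(\cos2\theta_1-2\cos^2\theta_1)=-\pi\sin\theta_2,
\]
and likewise
\[
\nabla\cdot(Hv_2)=\nabla\cdot(He^0)=-\pi\sin\theta_1,\qquad
\nabla\cdot(L^0v_i)=-\pi\nu_i|\xi_i|^2\sin\theta_i.
\]
The field $\Gamma j$ is the unique $v\in\cE$ with $\nabla\cdot(L^0v)=\nabla\cdot j$. Hence
\[
Bv_1=\frac{\eta\,v_2}{\nu_2|\xi_2|^2},\qquad
Bv_2=Be^0=\frac{\eta\,v_1}{\nu_1|\xi_1|^2}.
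\]
The orthonormal vectors $w_i=v_i/\|v_i\|$ thus span an invariant plane, on which
\[
A=\begin{pmatrix}1&\eta'/\nu_1\\ \eta'/\nu_2&1\end{pmatrix},
\qquad \eta'=\frac{\eta}{|\xi_1||\xi_2|}.
\]
Here $Jw_1=-w_2$ and $\sigma=\eta'(1/\nu_2-1/\nu_1)$. The residual $r_0=-Be^0$ is a non-zero multiple of $w_1$, and $(Aw_1,Jw_1)=-\eta'/\nu_2<0$. By Lemma~\ref{lem:plane}, CG diverges linearly from $e^0$. This happens however weak the anisotropy and the heterogeneity are, while the Neumann series contracts by a factor $O(\eta)$ per step.

\paragraph{An isotropic reference medium, with $e_{(0)}=0$.}
Let $N_1$ be an odd multiple of three, and let $e^0$ point along the $x_1$-axis. Take a laminate with conductivity $\ell(x_1)I$, where $\ell=7$ in two thirds of the layers and $\ell=1$ in the rest, and the usual reference value $\lambda=4$. We show that
\begin{equation}\label{eq:floor}
\|r_m\|>\tfrac14\|r_0\|\qquad\text{for all }m\geq0.
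\end{equation}

Rescale the scalar product so that $\|e^0\|=1$; this does not affect the iterates. The field $v=\frac14(\ell-5)e^0$ satisfies
\[
v\perp e^0,\qquad\|v\|^2=\tfrac12,\qquad Ae^0=e^0+v,\qquad Av=\tfrac34v.
\]
Thus CG started from $e^0$ stops after one step, and the Neumann series converges with factor $1/4$. When CG starts from $0$, we have $r_0=e^0$. Lemma~\ref{lem:plane} applies, with $Je^0=-\sqrt2\,v$ and $\sigma=1/\sqrt2$, and gives linear divergence. In the basis $(e^0,v)$, the first steps of~\eqref{eq:ur} are
\[
\begin{array}{c|ccccc}
m&0&1&2&3&4\\ \hline
r_m&\ (1,0)\ &\ (0,-1)\ &\ (-\frac23,-\frac23)\ &\ (-\frac23,0)\ &\ (-\frac{10}{21},\frac{10}{21})\\[2pt]
\|r_m\|^2&1&1/2&2/3&4/9&50/147\\
t_m/\sigma&0&1&2&2&15/7
\end{array}
\]
In particular, $t_1+\dots+t_4>5$ and $\|u_4\|^2=9.69<10$.

The symmetric part of $A$ in this plane has eigenvalues $1/2$ and $5/4$. Hence $1/2\leq a\leq5/4$ and $|a'|\leq3/4$, and \eqref{eq:kick} and \eqref{eq:circle} give $t_m-t_{m+1}\leq\frac34-\sigma<\frac1{20}$.

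We claim that $t_m\geq m/4$ for all $m$. If this holds up to some $m\geq4$, then~\eqref{eq:Q} yields
\[
t_{m+1}\Bigl(t_{m+1}+\frac1{20}\Bigr)
\geq0.56\Bigl(\frac{m(m+1)}8+\frac52\Bigr)
>\frac{m+1}4\Bigl(\frac{m+1}4+\frac1{20}\Bigr),
\]
the last difference being $(3m^2-27m+530)/400>0$. This proves the claim.

For $m\geq5$ we have $\sum_{j=5}^{m-1}j^{-2}\leq\frac29-\frac1m$, so~\eqref{eq:basic} gives
\[
\|r_m\|^2=\frac{t_m^2}{\|u_{m-1}\|^2}
\geq\frac{m^2}{160}\exp\Bigl(\frac{16}m-\frac{32}9\Bigr)
\geq\frac25\exp\Bigl(-\frac{14}9\Bigr)>\frac1{16}.
\]
Together with the table, this proves~\eqref{eq:floor}.

\section{Conclusions}\label{sec:conclusions}

We have shown that the standard CG recurrence converges on a whole invariant subspace only if the matrix is symmetric and definite there. For the Moulinec--Suquet system on odd grids in dimension $d\geq2$, the findings are these:

\begin{enumerate}
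\item If all $N_\alpha\geq11$, the theorem of~\cite{VZM11} extends to no anisotropic reference medium, for any heterogeneous material. Its space of initial vectors extends exactly to $e^0+(\cE\oplus\cZ)$.

\item For two isotropic phases and the usual reference medium, CG diverges from an open set of initial vectors that comes arbitrarily close to the solution. For the mirror media of Section~\ref{sec:main}, it diverges from almost every initial vector.

\item The failures are avoided by starting from a compatible field and using the scalar product $(L^0\cdot,\cdot)$. By~\eqref{eq:structure}, $A|_{\cE}$ is self-adjoint and positive in this product. This is the known preconditioned form of the method, cf.~\cite{Ladecky}.
\end{enumerate}

Apart from~\eqref{eq:floor}, our lower bounds are asymptotic, and the residual may become very small before it grows. We have not determined whether the divergent set in Proposition~\ref{prop:large}(ii) has full measure when $\lambda$ is not an eigenvalue of~$K$.

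\begin{thebibliography}{13}

\bibitem{BDK}
Bouwmeester, H., Dougherty, A., Knyazev, A.V.: Nonsymmetric multigrid preconditioning for conjugate gradient methods. arXiv:1212.6680

\bibitem{FM84}
Faber, V., Manteuffel, T.: Necessary and sufficient conditions for the existence of a conjugate gradient method. SIAM J. Numer. Anal. 21, 352--362 (1984)

\bibitem{HS52}
Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards 49, 409--436 (1952)

\bibitem{Ladecky}
Ladeck\'y, M., Leute, R.J., Falsafi, A., Pultarov\'a, I., Pastewka, L., Junge, T., Zeman, J.: Optimal FFT-accelerated finite element solver for homogenization. arXiv:2203.02962

\bibitem{MW66}
Magnus, W., Winkler, S.: Hill's Equation. Interscience, New York (1966)

\bibitem{MVZ16}
Mishra, N., Vond\v{r}ejc, J., Zeman, J.: A comparative study on low-memory iterative solvers for FFT-based homogenization of periodic media. J. Comput. Phys. 321, 151--168 (2016)

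\bibitem{MS94}
Moulinec, H., Suquet, P.: A fast numerical method for computing the linear and nonlinear mechanical properties of composites. C. R. Acad. Sci. Paris, S\'er. II 318, 1417--1423 (1994)

\bibitem{Powell76}
Powell, M.J.D.: Some convergence properties of the conjugate gradient method. Math. Programming 11, 42--49 (1976)

\bibitem{Saad}
Saad, Y.: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM, Philadelphia (2003)

\bibitem{VZM11}
Vond\v{r}ejc, J., Zeman, J., Marek, I.: Analysis of a Fast Fourier Transform based method for modeling of heterogeneous materials. arXiv:1107.4830 (2011)

\bibitem{VZM14}
Vond\v{r}ejc, J., Zeman, J., Marek, I.: An FFT-based Galerkin method for homogenization of periodic media. Comput. Math. Appl. 68, 156--173 (2014)

\bibitem{ZVNM10}
Zeman, J., Vond\v{r}ejc, J., Nov\'ak, J., Marek, I.: Accelerating a FFT-based solver for numerical homogenization of periodic media by conjugate gradients. J. Comput. Phys. 229, 8065--8071 (2010)

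\bibitem{Zoutendijk}
Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 37--86. North-Holland, Amsterdam (1970)

\end{thebibliography}

\end{document}
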